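# Multidimensional Random Effect Density in Ergodic Mixed Diffusions: an Oracle Inequality, and the Minimax Risk for Bounded Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $N$ independent stationary diffusions on $[0,T]$, whose drift is linear in a $d$-dimensional random effect, and we estimate the density of this effect. We first assume only ergodicity, identifiability and a known risk bound for a preliminary estimator of the effects. We obtain an oracle inequality which sharpens that of Dion and Genon-Catalot. We then consider bounded effects, under a Lyapunov condition and for $T\ge C_0\log N$. In this case our estimator adaptively attains the minimax rate in $(N,T)$ on anisotropic Nikolskii classes. It reaches the rate of direct observation with a horizon $N$ times shorter than the one required so far, and this horizon is necessary. For horizons of smaller order, but still large compared with $\log N$, we also find the exact asymptotic minimax constant on Nikolskii-type balls defined by Fourier tails.

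**AMS Subject Classification** 62G07, 62M05, 62C20, 60J60

**Keywords** Adaptive estimation, deconvolution, minimax risk, mixed-effects models, oracle inequality, stochastic differential equations.

## 1. Introduction

In a mixed stochastic differential model, all subjects follow the same equation, each with its own unobserved parameter. The law of this parameter describes the variability of the population. We consider

$$dX_j(t)={}^tb(X_j(t))\phi_j\,dt+\sigma(X_j(t))\,dW_j(t),\qquad 0\le t\le T,\quad j=1,\dots,N. \tag{1}$$

The functions $b:\mathbb R\to\mathbb R^d$ and $\sigma:\mathbb R\to\mathbb R$ are known. The pairs $(\phi_j,X_j(0))$ are i.i.d. and independent of the independent Wiener processes $W_j$. We estimate the density $f$ of $\phi_j\in\mathbb R^d$.

Scalar effects were studied by Comte *et al.* (2013) and Dion (2014). The closest work is Dion and Genon-Catalot (2015), hereafter DG, where $d=2$; see also the review of Delattre (2020). DG insert estimators of the $\phi_j$ in a kernel estimator. With $h_*=\min_ih_i$, their Theorem 6 bounds the resulting risk by a multiple of

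$$\inf_h\Big\{\|f-K_h\star f\|^2+\frac1{Nh_1h_2}+\frac1{Th_1h_2h_*^2}\Big\}+\frac1N. \tag{2}$$

Suppose that $f$ has smoothness $(\beta_1,\dots,\beta_d)$, with harmonic mean $\bar\beta$ and minimum $\beta_*$. Set

$$p=\beta_*\Big(1+\frac d{2\bar\beta}\Big),\qquad T_N=N^{1/p}. \tag{3}$$

Then $T_N^{-\beta_*}=N^{-2\bar\beta/(2\bar\beta+d)}$ is the rate available when the $\phi_j$ are observed. DG reach it under their condition (20), which amounts to $T\gtrsim NT_N$. We know of no later improvement for multivariate effects in (1), and of no lower bound describing the role of $T$.

We prove three results.

* **Oracle inequality (Theorem 3).** In any dimension, and with no assumption beyond those of DG, we obtain (2) for a new estimator with the third term multiplied by a bounded factor. This factor tends to zero when $Th_*^2\to\infty$.
* **Minimax rate (Theorem 5).** For bounded effects, under a Lyapunov condition and for $T\ge C_0\log N$, the minimax risk is of order $T_N^{-\beta_*}$ if $T\ge T_N$, and $(T\log(eT_N/T))^{-\beta_*}$ otherwise. Our estimator attains it without knowing the smoothness. Thus $T\gtrsim T_N$ is necessary and sufficient for the direct rate.
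* **Exact constant (Theorem 7).** In the same setting, if $\log N\ll T\ll T_N$, the minimax risk on a Fourier-tail ball of sufficiently large radius $R$ is equivalent to $R^2\{v/(T\log(N/T^p))\}^{\beta_*}$. The constant $v$ is explicit in terms of the Fisher information.

For example, when $d=2$ and $\beta_1=\beta_2=2$, the required horizon falls from $N^{4/3}$ to $N^{1/3}$.

The method is to make the error on $\phi_j$ almost exactly Gaussian, and then to deconvolve. For $d=1$ one can stop the path when its information reaches a fixed level (Liptser and Shiryaev, 2001, Chapter 17). For $d\ge2$ the information is a matrix, which in general never hits a prescribed value. We use instead the decomposition with predictable weights of Deshpande *et al.* (2018), who sought a bias that is small relative to the standard deviation. Our weights have a gain that increases as the bias shrinks. Under the Lyapunov condition, this gives an exponentially small remainder together with a variance of order $1/T$.

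Rates of the same shape were obtained by Lee and Kennedy (2026) for the pointwise estimation of a univariate binomial mixing density. Exact constants in ordinary deconvolution with a dominating bias go back to Efromovich (1997). Other borrowed arguments are credited where they are used.

Section 2 gives the assumptions. Section 3 treats the random effects and Section 4 their density. Section 5 contains some remarks, and the proofs are in Section 6.

## 2. Notation and assumptions

**2.1. General assumptions on the model.** The first three assumptions are those of DG, written in dimension $d$.

**(A1)** The function $b$ is Lipschitz, and $\sigma$ is Hölder with exponent in $[1/2,1]$.

**(A2)** There are an interval $(l,r)$ on which $\sigma>0$ and an open set $\Phi\subset\mathbb R^d$ with the following property. For $\varphi\in\Phi$, the function $s_\varphi(x)=\exp(-2\int_{x_0}^x{}^tb\varphi/\sigma^2)$ is integrable neither at $l$ nor at $r$, and $m_\varphi=1/(\sigma^2s_\varphi)$ is integrable on $(l,r)$. We write $\pi_\varphi=m_\varphi/\int_l^rm_\varphi$.

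**(A3)** The pair $(\phi_j,X_j(0))$ has density $f(\varphi)\pi_\varphi(x)$ on $\Phi\times(l,r)$, and $f\in L^2(\mathbb R^d)$.

The filtration $(\mathcal F_t)$ is such that $\phi_j$ and $X_j(0)$ are $\mathcal F_0$-measurable. For a fixed value $\varphi$ of the effect, let $\mathcal L_\varphi$ be the generator, $P_{\varphi,x}$ the law of the diffusion started at $x$, and $P_\varphi$ its stationary law, which is ergodic. Put

$$g=b/\sigma,\qquad U(t)=\int_0^t\frac b{\sigma^2}(X(s))\,dX(s),\qquad V(s,t)=\int_s^tg\,{}^tg(X(u))\,du .$$

We use two classical facts.

* On a bounded time interval $[0,t]$ the laws $P_{\varphi,x}$, $\varphi\in\Phi$, are equivalent, with likelihood $\exp({}^t\varphi U(t)-\frac12{}^t\varphi V(0,t)\varphi)$ (Liptser and Shiryaev, 2001, Chapter 7). By Scheffé's lemma they are continuous in $\varphi$ for the total variation distance.
* We have $P_{\varphi,x}(X(t)\in O)>0$ for every $t>0$ and every nonempty open $O\subset(l,r)$ (Itô and McKean, 1965, Section 4.11).

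**2.2. Key examples.** In both examples $b(x)={}^t(1,-x)$.

**Example 1.** The Ornstein-Uhlenbeck model (O-U) has $\sigma(x)=\sigma$, $(l,r)=\mathbb R$ and $\Phi=\mathbb R\times(0,\infty)$.

**Example 2.** The Cox-Ingersoll-Ross model (C-I-R) has $\sigma(x)=\sigma\sqrt{x^+}$, $(l,r)=(0,\infty)$ and $\Phi=(\sigma^2/2,\infty)\times(0,\infty)$.

**2.3. Specific assumptions and notation for estimation.**

**(A4)** The functions $b_1,\dots,b_d$ are linearly independent on $(l,r)$.

DG assume that the Fisher information $L(\varphi)=\pi_\varphi(g\,{}^tg)$ is finite and invertible, which implies (A4). The next condition is not needed for the oracle inequality. It concerns a nonempty open set $\Phi_0$ with compact closure in $\Phi$.

**(A5)** There are a $C^2$ function $\Theta\ge1$ on $(l,r)$ tending to infinity at $l$ and $r$, a compact interval $J\subset(l,r)$, and $\alpha,\alpha'>0$, such that

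$$\mathcal L_\varphi\Theta\le-\alpha(1+|g|^2)\Theta+\alpha'\mathbf 1_J\qquad\text{for all }\varphi\in\Phi_0 .$$

We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|$ for the Euclidean, Frobenius and $L^2$ norms. Symmetric matrices are ordered as quadratic forms. We set

$$f^*(u)=\int e^{iu\cdot x}f(x)dx,\qquad \|F\|_B^2=(2\pi)^{-d}\int_B|F|^2 .$$

For $h\in(0,1]^d$, $f_h$ is the function whose Fourier transform equals $f^*$ on $\prod_i[-1/h_i,1/h_i]$ and vanishes elsewhere. The positive constants $c,C$ may change from line to line and never depend on $N$ or $T$. We take $N,T\ge2$, and drop the index $j$ when only one path is involved.

## 3. Random effect estimation

**3.1. Definition of the estimator.** Let $\widetilde A_j$ be a preliminary estimator of $\phi_j$, given by the same measurable function of each path. Let $D$ be a known number such that

$$\mathbb E|\widetilde A_j-\phi_j|^2\le D. \tag{4}$$

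Proposition 1 of DG states (4) with $D=C/T$ for a truncated maximum likelihood estimator, and their penalty uses this constant. The choice $\widetilde A_j=0$, with any $D\ge\mathbb E|\phi_j|^2$, is also allowed.

For a predictable $\mathbb R^d$-valued weight $w$ computed from the path, define

$$H(t)=I_d-\int_0^tw(s)\,{}^tg(X(s))\,ds,\qquad S=\int_0^Tw\,{}^tw\,dt,\qquad \widehat A=\int_0^T\frac{w(t)}{\sigma(X(t))}dX(t)+H(T)\widetilde A .$$

By (1),

$$\widehat A=\phi+\int_0^Tw\,dW+\Delta,\qquad \Delta=H(T)(\widetilde A-\phi). \tag{5}$$

We want both $H(T)$ and $S$ to be small. For $a>0$, we choose the feedback

$$w(t)=\frac a{a+\|H(t)\|_F}\,\frac{H(t)g(X(t))}{1+|g(X(t))|^2}. \tag{6}$$

Let $G=g\,{}^tg/(1+|g|^2)$, so that $0\le G\le I_d$. Then $H$ is the unique solution of the Lipschitz equation

$$H'(t)=-\frac a{a+\|H(t)\|_F}H(t)G(X(t)) \tag{7}$$

with $H(0)=I_d$. Moreover $|w|\le a$.

For $\tau>0$, we denote by $\widehat A_j(\tau)$, $S_j(\tau)$ and $H_j(T;\tau)$ the quantities obtained with $a=(\tau T)^{-1/2}$. On every path, $S_j(\tau)\le I_d/\tau$.

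**3.2. Main result.** Let $\lambda(t)$ be the smallest eigenvalue of $\int_t^{t+1}G(X(s))ds$. Let $\Lambda(s,t)$ be the supremum of $\sum_i\lambda(t_i)$ over all families of non-overlapping intervals $[t_i,t_i+1]\subset[s,t]$.

**Proposition 1.** *Every solution of (7) on $[s,t]$ satisfies*

$$\|H(t)\|_F\le\|H(s)\|_F\exp\Big\{-\Big(\frac{\Lambda(s,t)}4-\frac{\|H(s)\|_F}a\Big)_+\Big\}.$$

The factor announced in the introduction is

$$\rho_T(\tau)=\sup_{0<\tau'\le\tau}\mathbb E\|H_1(T;\tau')\|_F^2 .$$

**Proposition 2.** *Assume (A1)-(A4).*

*(i) We have $\rho_T(\tau)\le d$, and $\rho_T(\tau)\to0$ when $T\to\infty$ and $\tau/T\to0$.*

*(ii) If $\mathbb E[\lambda(0)^{-q}]<\infty$ for some $q>0$, then $\rho_T(\tau)\le C(\tau/T)^{q/2}$ for $\tau\ge1$.*

*(iii) Under (A5), there is $c_1>0$ such that $\rho_T(c_1T)\le Ce^{-cT}$, uniformly over the densities $f$ vanishing outside $\Phi_0$.*

**3.3. Key examples continued.** In both examples, (A5) holds for every $\Phi_0$ with compact closure in $\Phi$. In particular, the restriction $\varphi_1>2\sigma^2$ which DG impose on the C-I-R model is not needed. In the O-U model, the condition of (ii) holds for every $q$ if $\phi_{j,1}$, $\phi_{j,2}$ and $1/\phi_{j,2}$ have moments of all orders. These claims are checked in the Appendix.

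## 4. Nonparametric estimation

**4.1. Data-driven estimator of the density.** In view of (5), we estimate $f^*$ by

$$\widehat F_\tau(u)=\frac1N\sum_{j=1}^N\Psi_j(u),\qquad \Psi_j(u)=\exp\Big(iu\cdot\widehat A_j(\tau)+\tfrac12{}^tuS_j(\tau)u\Big). \tag{8}$$

The matrices $H_j$ are observed. Hence so is $\widehat\rho(\tau)=N^{-1}\sum_j\|H_j(T;\tau)\|_F^2$, and we use it to select $\tau$.

Let $D_0=[-1,1]$ and $D_n=\{x:2^{n-1}<|x|\le2^n\}$ for $n\ge1$. For $k\in\mathbb N^d$, put

$$B_k=\prod_iD_{k_i},\qquad \nu_k=2^{k_1+\dots+k_d},\qquad m_k^2=\sum_i4^{k_i}.$$

For $\nu_k\le N^2$ and integers $1\le\ell\le\lceil\log N\rceil$, define

$$\widehat t_{k,\ell}=e^\ell\sqrt{\nu_k}\Big(\frac7{\sqrt N}+3m_k\sqrt{D\,\widehat\rho(m_k^2/\ell)}\Big).$$

Let $\widehat\ell_k$ be the smallest minimizer of $\ell\mapsto\widehat t_{k,\ell}$. Write $\widehat t_k$ for the minimum and $\widehat F_{(k)}=\widehat F_{m_k^2/\widehat\ell_k}$. Our estimator $\widehat f$ is defined by block thresholding, in the spirit of Hall *et al.* (1998):

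$$\widehat f^{\,*}=\sum_{k:\ \nu_k\le N^2}\Big(1-\frac{\widehat t_k}{\|\widehat F_{(k)}\|_{B_k}}\Big)_+\widehat F_{(k)}\mathbf 1_{B_k}.$$

**Theorem 3.** *Under (A1)-(A3) and (4),*

$$\mathbb E\|\widehat f-f\|^2\le\inf_{h\in(0,1]^d,\ \tau>0}\Big\{2\|f-f_h\|^2+C_1\frac{e^{8d/(\tau h_*^2)}}{h_1\cdots h_d}\Big(\frac1N+\frac{D\rho_T(\tau)}{h_*^2}\Big)\Big\}+\frac{C_2}N, \tag{9}$$

*where $C_1$ depends only on $d$, and $C_2$ only on $d$ and an upper bound for $\|f\|$.*

To compare with (2), let $K$ be any integrable kernel. Choose $A\ge1$ such that $|K^*|\le1/2$ outside $[-A,A]^d$. Then $\|f-f_{h/A}\|\le2\|f-K_h\star f\|$. Apply (9) at $h/A$, with $\tau=A^2/h_*^2$ and $D=C/T$. Up to constants, this gives (2) with its third term multiplied by $\rho_T(A^2/h_*^2)$, a factor controlled by Proposition 2.

**4.2. Rates of convergence.** Fix $\beta\in(0,\infty)^d$. Let $d/\bar\beta=\sum_i1/\beta_i$ and $\beta_*=\min_i\beta_i$, and recall (3). For $z\ge1$, set

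$$h_i(z)=z^{-\beta_*/(2\beta_i)},\qquad Q(z)=\prod_i[-1/h_i(z),1/h_i(z)].$$

Since $p>1/2$, we have $T_N\le N^2$. Also,

$$h_*(z)=z^{-1/2},\qquad \frac1{N\prod_ih_i(z)}=z^{-\beta_*}\Big(\frac z{T_N}\Big)^p. \tag{10}$$

**Definition 4.** Let $n_i$ be the largest integer strictly smaller than $\beta_i$, and let $\mathbf e_i$ be the $i$-th basis vector.

* The Nikolskii class $\mathcal N(\beta,R)$, used by DG, consists of the $f\in L^2$ such that $\|\partial_i^{n_i}f\|\le R$ and $\|\partial_i^{n_i}f(\cdot+y\mathbf e_i)-\partial_i^{n_i}f\|\le R|y|^{\beta_i-n_i}$ for all $i$ and $y$.
* Its Fourier-tail version $\mathcal B(\beta,R)$ consists of the $f\in L^2$ such that $\|f-f_{h(z)}\|\le Rz^{-\beta_*/2}$ for all $z\ge1$.

One has $\mathcal N(\beta,R)\subset\mathcal B(\beta,2\sqrt dR)$ (see the Appendix).

Let $\mathcal C$ be either class, and $\mathcal C_0$ the set of its densities that vanish outside $\Phi_0$. The minimax risk is

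$$\mathcal R_{N,T}(\mathcal C)=\inf_{\widetilde f}\sup_{f\in\mathcal C_0}\mathbb E\|\widetilde f-f\|^2,$$

where the infimum is over all estimators based on the $N$ paths. We call $R$ *admissible* if the class of some radius $R'<R$ contains a $C^\infty$ density with compact support in $\Phi_0$. Every large enough $R$ is admissible.

**Theorem 5.** *Assume (A1)-(A5). Let $\mathcal C$ be $\mathcal N(\beta,R)$ or $\mathcal B(\beta,R)$, with $R$ admissible. Build $\widehat f$ with $\widetilde A_j=0$ and $D=N$. There are constants $N_0,C_0,c,C$ such that, for $N\ge N_0$ and $T\ge C_0\log N$,*

$$c\,r_{N,T}\le\mathcal R_{N,T}(\mathcal C)\le\sup_{f\in\mathcal C_0}\mathbb E\|\widehat f-f\|^2\le C\,r_{N,T},$$

*where*

$$r_{N,T}=\begin{cases}N^{-2\bar\beta/(2\bar\beta+d)}&\text{if }T\ge T_N,\\[2pt] \big(T\log(eT_N/T)\big)^{-\beta_*}&\text{if }T<T_N.\end{cases}$$

This estimator uses no knowledge of $\beta$, $R$ or $\Phi_0$. The minimax risk is nonincreasing in $T$. Therefore, along any sequence $T=T(N)$, the direct rate is attainable **if and only if** $\liminf T/T_N>0$.

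The gain is also large for short horizons. When $d=2$ and $\beta_1=\beta_2=\beta$, the bound (2) with a squared bias of order $h_1^{2\beta}+h_2^{2\beta}$ gives at best $T^{-\beta/(\beta+2)}$. In contrast, $r_{N,T}\le T^{-\beta}$ for $T\le T_N$.

Much of the improvement remains for unbounded effects and without (A5).

**Corollary 6.** *Assume (A1)-(A4) and $f\in\mathcal B(\beta,R)$. Then $\mathbb E\|\widehat f-f\|^2=O(N^{-2\bar\beta/(2\bar\beta+d)})$ in each of the following cases.*

*(i) Condition (4) holds with $D=C/T$, $\mathbb E[\lambda(0)^{-q}]<\infty$ for some $q>0$, and $T\ge N^{2/(2+q)}T_N$.*

*(ii) We have $\mathbb E|\phi_j|^2<\infty$ and $\mathbb E[\lambda(0)^{-q}]<\infty$ for all $q$, we take $\widetilde A_j=0$ and $D=N$, and $T\ge N^\varepsilon T_N$ for some $\varepsilon>0$.*

**4.3. Exact constant for short horizons.** Let $\mathcal E$ be the set of vectors $\mathbf u$ such that $\mathbf u_i=\pm1$ if $\beta_i=\beta_*$, and $\mathbf u_i=0$ otherwise. Define

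$$v=\sup_{\varphi\in\Phi_0}\ \max_{\mathbf u\in\mathcal E}\ {}^t\mathbf uL(\varphi)^{-1}\mathbf u .$$

Lemma 9 below shows that $0<v<\infty$.

**Theorem 7.** *Assume (A1)-(A5), and let $R$ be admissible for $\mathcal B$. If $N\to\infty$, $T/\log N\to\infty$ and $T/T_N\to0$, then*

$$\mathcal R_{N,T}(\mathcal B(\beta,R))\sim R^2\Big(\frac v{T\log(N/T^p)}\Big)^{\beta_*}.$$

In both key examples $(L(\varphi)^{-1})_{22}=2\varphi_2$. Thus $v=2\sup_{\Phi_0}\varphi_2$ when $\beta_2<\beta_1$.

## 5. Concluding remarks

The factor $N$ in the condition $T\gtrsim NT_N$ is not imposed by the model. For bounded effects and under (A5), the critical horizon is $T_N$. At this horizon, the error $T^{-1/2}$ on a single effect equals the smallest optimal bandwidth.

Some questions are left open. We do not determine the minimax risk for $T<C_0\log N$. For unbounded effects, Corollary 6 gives sufficient conditions only. The estimator that attains the constant of Theorem 7 depends on $\beta$ and $\Phi_0$, unlike $\widehat f$. Finally, the numerical constants in the thresholds have not been optimized or calibrated by simulation.

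## 6. Proofs

### 6.1. Three additional results and their proofs

**Lemma 8.** *Let $M$ be a continuous $\mathbb R^d$-valued local martingale with $M_0=0$ and $\langle M\rangle_T\le\Gamma$, where $\Gamma$ is deterministic. Then*

$$\mathbb E\big[\exp(iu\cdot M_T+\tfrac12{}^tu\langle M\rangle_Tu)\,\big|\,\mathcal F_0\big]=1 .$$

*If $\xi\sim\mathcal N(0,I_d)$ is independent of $\mathcal F_T$, then $M_T+(\Gamma-\langle M\rangle_T)^{1/2}\xi$ has law $\mathcal N(0,\Gamma)$ and is independent of $\mathcal F_0$.*

*Proof.* The exponential is a bounded local martingale, which gives the first claim. For the second, compute the characteristic function given $\mathcal F_0$, integrating over $\xi$ first. $\square$

Consider any predictable weight for which $S$ is bounded, and let $\Psi(u)=\exp(iu\cdot\widehat A+\frac12{}^tuSu)$. By (5) and Lemma 8, $\mathbb E[\Psi(u)e^{-iu\cdot\Delta}]=f^*(u)$. Hence

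$$|\mathbb E\Psi(u)-f^*(u)|\le\mathbb E\big[e^{{}^tuSu/2}\min(2,|u||\Delta|)\big]. \tag{11}$$

We also note that, under (A4),

$$P_{\varphi,x}(\lambda(0)>0)>0\qquad\text{for all }\varphi\in\Phi,\ x\in(l,r). \tag{12}$$

Indeed, there are nonempty open sets $O_1,\dots,O_d$ such that $g(x_1),\dots,g(x_d)$ form a basis whenever $x_i\in O_i$ for all $i$. The event $\{X(i/d)\in O_i\text{ for all }i\}$ has positive probability by the Markov property. On this event $\lambda(0)>0$, by continuity of the path.

**Lemma 9.** *Assume (A1), (A2), (A4) and (A5), and fix $y\in(l,r)$. Let $P$ denote $P_\varphi$ or $P_{\varphi,y}$. The following statements hold uniformly in $\varphi\in\Phi_0$ and $t>0$.*

*(a) The matrix $L$ is continuous on $\Phi_0$, and $cI_d\le L(\varphi)\le CI_d$. For each $\delta>0$,*
$$P(\|V(0,t)/t-L(\varphi)\|_F>\delta)\le C_\delta e^{-c_\delta t}.$$

*(b) There is $c_0>0$ such that $P(\Lambda(0,t)\le c_0t)\le Ce^{-ct}$.*

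*(c) We have $\|P_{\varphi,y}(X(t)\in\cdot)-\pi_\varphi\|_{TV}\le Ce^{-ct}$.*

*Proof.* Put $I(t)=\int_0^t(1+|g|^2)(X(s))ds$ and $K_0=\alpha'/\alpha$. By (A5) and Itô's formula, $e^{\alpha I(t)-\alpha't}\Theta(X(t))$ is a supermartingale, and

$$E_{\varphi,x}\Theta(X(t))\le e^{-\alpha t}\Theta(x)+K_0. \tag{13}$$

Apply the invariance of $\pi_\varphi$ to $\Theta\wedge n$, then let $t\to\infty$ and $n\to\infty$. This gives $\pi_\varphi(\Theta)\le K_0$.

• *Regeneration.* Take a continuous $\chi\ge\mathbf 1_J$ with compact support in $(l,r)$. Set

$$k_\varphi(x)=2\int_y^xs_\varphi(u)\Big(\int_u^r\chi m_\varphi\Big)du\quad(x\ge y),\qquad k_\varphi(x)=2\int_x^ys_\varphi(u)\Big(\int_l^u\chi m_\varphi\Big)du\quad(x\le y).$$

Then $0\le k_\varphi\le C$, and $\mathcal L_\varphi k_\varphi=-\chi$ away from $y$. The function $\Theta_1=\Theta+\alpha'k_\varphi$ therefore satisfies $1\le\Theta_1\le C\Theta$. Away from $y$ it also satisfies $\mathcal L_\varphi\Theta_1\le-\alpha_1(1+|g|^2)\Theta_1$, for some $\alpha_1\in(0,\alpha]$ independent of $\varphi$.

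Let $\zeta_0$ be the hitting time of $y$. Optional stopping and Fatou's lemma give $E_{\varphi,x}e^{\alpha_1I(\zeta_0)}\le C\Theta(x)$.

Let $\zeta_n$ be the first visit to $y$ after time $\zeta_{n-1}+1$. The pieces of path on the intervals $[\zeta_{n-1},\zeta_n]$ are i.i.d. Put $Z_0=I(\zeta_0)$ and $Z_n=I(\zeta_n)-I(\zeta_{n-1})$. The last bound, the Markov property at time $\zeta_{n-1}+1$ and the supermartingale above yield

$$Ee^{\alpha_1Z_n}\le C\qquad\text{for all }n\ge0. \tag{14}$$

• *Proof of (a).* The law of large numbers and the ergodic theorem show that $L(\varphi)$ is finite and that $EV(\zeta_0,\zeta_1)=L(\varphi)E(\zeta_1-\zeta_0)$. Since $\zeta_1-\zeta_0\ge1$, (14) gives $L\le CI_d$.

The integrals $\int m_\varphi$ and $\int g\,{}^tg\,m_\varphi$ are Laplace transforms in $\varphi$. They converge absolutely on the open sets $\Phi$ and $\Phi_0$ respectively, so they are continuous there. In particular, $\pi_\varphi$ is bounded below on each compact interval, uniformly on $\Phi_0$. With (A4), this gives $L\ge cI_d$.

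The matrices $V(\zeta_{n-1},\zeta_n)-(\zeta_n-\zeta_{n-1})L(\varphi)$ are i.i.d., centered, and of norm at most $CZ_n$. At most $t$ cycles are completed by time $t$. Hence $\|V(0,t)-tL(\varphi)\|_F$ is bounded by the largest norm of their first $\lfloor t\rfloor$ partial sums, plus $C\max_{0\le n\le t+1}Z_n$. Bernstein's inequality, (14) and a union bound prove (a).

• *Proof of (b).* By (14), $Ee^{\alpha_1\zeta_n}\le C^{n+1}$. Thus, for $n=\lfloor c't\rfloor$ with $c'$ small, $P(\zeta_n>t)\le Ce^{-ct}$. If $\zeta_n\le t$, then $\Lambda(0,t)\ge\sum_{i<n}\lambda(\zeta_i)$, a sum of i.i.d. variables. By (12), continuity in $\varphi$ and compactness,

$$q_0=\sup_{\varphi\in\overline{\Phi}_0}E_{\varphi,y}e^{-\lambda(0)}<1 .$$

The probability that the sum is at most $c_0t$ is bounded by $e^{c_0t}q_0^n$. This proves (b) for $c_0$ small.

• *Proof of (c).* We use the weighted distance of Hairer and Mattingly (2011). Run two copies of the diffusion independently until they meet, and together afterwards.

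Let $K_1=4K_0/(1-e^{-\alpha})$, and let $[y_0,y_1]\subset(l,r)$ contain $\{\Theta\le K_1\}$. Two copies started in this interval must meet by time 1 if the lower one ends above $y_1$ and the upper one ends below $y_0$. By stochastic monotonicity, they meet with probability at least

$$p_0=\inf_{\varphi\in\overline\Phi_0}P_{\varphi,y_0}(X(1)>y_1)\,P_{\varphi,y_1}(X(1)<y_0)>0 .$$

Put $\eta=p_0/(4K_0)$, $\theta=\Theta(x)+\Theta(x')$ and $\mathsf d(x,x')=(1+\eta\theta)\mathbf 1_{x\ne x'}$. Starting from $x\ne x'$, (13) shows that the expectation of $\mathsf d$ at time 1 is at most

* $1+\eta\theta(1+e^{-\alpha})/2$ if $\theta\ge K_1$,
* $1-p_0/2+\eta e^{-\alpha}\theta$ if $\theta<K_1$.

Both bounds are at most $q_1\mathsf d(x,x')$, for a constant $q_1<1$. Now iterate, starting one copy from $y$ and the other from $\pi_\varphi$. $\square$

The next lemma is needed for the lower bounds. Local comparisons of ergodic diffusions with Gaussian shifts are known (Dalalyan and Reiß, 2007). Here we need a fixed neighbourhood and an error that remains small after multiplication by $N$.

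**Lemma 10.** *Under the assumptions of Lemma 9, let $\varphi_0\in\Phi_0$, $\varepsilon\in(0,1)$ and $\Sigma=(1-\varepsilon)L(\varphi_0)^{-1}/T$. There are a ball $O\subset\Phi_0$ centered at $\varphi_0$, independent of $T$, and a Markov kernel independent of $\varphi$, with the following property. For every $\varphi\in O$, the kernel maps $\mathcal N(\varphi,\Sigma)$ to a law within total variation distance $Ce^{-cT}$ of $P_\varphi$ on $[0,T]$.*

*Proof.* Choose $\delta>0$ and $O$ such that $(1+\delta)T(L(\varphi)+\delta I_d)<\Sigma^{-1}$ on $O$. Start the diffusion at $y$. Let $\zeta$ be the minimum of $(1+\delta)T$ and the first time $t$ at which $\Sigma^{-1}-V(0,t)$ is singular. Put $V'=\Sigma^{-1}-V(0,\zeta)\ge0$.

Given the path stopped at $\zeta$, draw $U'\sim\mathcal N(V'\varphi,V')$, and set $Y=\Sigma(U(\zeta)+U')$. By Lemma 8, $Y\sim\mathcal N(\varphi,\Sigma)$. The joint likelihood of the stopped path and $U'$ is

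$$\exp\big({}^t\varphi\Sigma^{-1}Y-\tfrac12{}^t\varphi\Sigma^{-1}\varphi\big).$$

So $Y$ is sufficient, and the conditional law of the stopped path given $Y$ does not depend on $\varphi$.

Our kernel draws from this conditional law and returns the part of the path on $[\delta T,(1+\delta)T]$. By Lemma 9(a), early stopping has exponentially small probability. By Lemma 9(c), the law of the unstopped process at time $\delta T$ is exponentially close to $\pi_\varphi$. $\square$

### 6.2. Proof of Proposition 1

We may assume $H(s)\ne0$. Put $x(u)=\|H(u)\|_F$, $\kappa(u)=a/(a+x(u))\le1$ and $G_u=G(X(u))$. By (7),

$$(x^2)'=-2\kappa\|HG^{1/2}\|_F^2\in[-2x^2,0].$$

Thus $x$ is positive and nonincreasing, and $\kappa$ is nondecreasing.

The first step is the persistent excitation argument of adaptive control (see Anderson, 1977). For $[t_0,t_0+1]\subset[s,t]$, let

$$\mathsf E=\int_{t_0}^{t_0+1}\kappa\|HG^{1/2}\|_F^2\,du=\frac{x(t_0)^2-x(t_0+1)^2}2\le x(t_0)\big(x(t_0)-x(t_0+1)\big).$$

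By (7) and the Cauchy-Schwarz inequality, $\|H(u)-H(t_0)\|_F\le\sqrt{\mathsf E}$ on this interval. Minkowski's inequality then gives

$$\kappa(t_0)\lambda(t_0)x(t_0)^2\le\int_{t_0}^{t_0+1}\kappa(u)\|H(t_0)G_u^{1/2}\|_F^2\,du\le4\mathsf E .$$

Hence $x(t_0)-x(t_0+1)\ge\lambda(t_0)\kappa(t_0)x(t_0)/4$.

The function $\vartheta(x)=x/a+\log x$ is increasing and concave, and $\vartheta'(x(t_0))=1/(\kappa(t_0)x(t_0))$. Therefore

$$\vartheta(x(t_0+1))\le\vartheta(x(t_0))-\lambda(t_0)/4 .$$

Summing over non-overlapping intervals yields

$$\log x(t)\le\vartheta(x(t))\le \log x(s)+x(s)/a-\Lambda(s,t)/4 .$$

Together with $x(t)\le x(s)$, this is the claim. $\square$

### 6.3. Proof of Proposition 2

Proposition 1 gives

$$\rho_T(\tau)\le d\,\mathbb E\exp\big\{-2\big(\Lambda(0,T)/4-\sqrt{d\tau T}\big)_+\big\}. \tag{15}$$

Averaging over the shifts of a unit grid shows that $\Lambda(0,T)\ge\int_0^{T-1}\lambda(t)dt$.

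(i) By the ergodic theorem and (12), $\liminf_T\Lambda(0,T)/T>0$ almost surely. Dominated convergence in (15) gives the result.

(ii) For $x\ge1$ we have $e^{-2(\Lambda/4-x)_+}\le C_q(x/\Lambda)^q$. Jensen's inequality and stationarity give $\mathbb E\Lambda(0,T)^{-q}\le(T-1)^{-q}\mathbb E\lambda(0)^{-q}$. Take $x=\sqrt{d\tau T}$.

(iii) Choose $c_1$ with $\sqrt{dc_1}=c_0/8$, and apply Lemma 9(b) in (15). $\square$

### 6.4. Proof of Theorem 3

Fix a pair $(k,\ell)$ used by the estimator. Write $B,\nu,m$ for $B_k,\nu_k,m_k$, and put

$$\tau=m^2/\ell,\qquad b_0=e^{\ell/2}\sqrt\nu,\qquad \epsilon=\mathbb E\min(2,m|\Delta|),\qquad \xi_{k,\ell}=\|\widehat F_\tau-f^*\|_B .$$

On $B$ we have $|u|\le m$ and ${}^tuSu\le\ell$. Moreover $(2\pi)^{-d}|B|\le\nu$. With (11), this gives

$$\|\Psi\|_B\le b_0,\qquad\|\mathbb E\Psi-f^*\|_B\le b_0\epsilon. \tag{16}$$

• *Study of the variance.* Let $Y=\widehat A+(I_d/\tau-S)^{1/2}\xi$, where $\xi$ is an independent standard Gaussian vector. Then $\Psi(u)$ is the conditional expectation of $e^{iu\cdot Y+|u|^2/(2\tau)}$ given the path. By Lemma 8, $Y-\Delta$ is the sum of $\phi$ and an independent Gaussian vector. Hence

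$$|\mathbb Ee^{i(u-u')\cdot Y}|\le|f^*(u-u')|+2\epsilon\qquad\text{for }u,u'\in B .$$

For $\|\psi\|_B=1$, the Jensen and Cauchy-Schwarz inequalities now give

$$\mathbb E|\langle\Psi,\psi\rangle_B|^2\le\frac{e^\ell}{(2\pi)^{2d}}\iint_{B^2}|\psi(u)\psi(u')|\big(|f^*(u-u')|+2\epsilon\big)du\,du'\le b_0^2s^2,\qquad s^2=\frac{\|f\|}{\sqrt\nu}+2\epsilon .$$

• *Deviations.* We use the inequality of Bousquet (2002). Let $Z$ be the norm of the mean of $N$ i.i.d. centered vectors in a separable Hilbert space. Suppose that their norms are at most $M$ and that their variance in every unit direction is at most $s^2$. Then, with probability at least $1-e^{-x}$,

$$Z\le\mathbb EZ+\sqrt{2x(s^2+2M\mathbb EZ)/N}+Mx/(3N).$$

Take $Z=\|\widehat F_\tau-\mathbb E\Psi\|_B/b_0$, for which $M=2$ and $\mathbb EZ\le N^{-1/2}$. The right-hand side is at most $2N^{-1/2}+s\sqrt{2x/N}+3x/N$. Furthermore,

$$s\sqrt{2x/N}\le N^{-1/2}\Big(1+\frac{x\|f\|}{2\sqrt\nu}\Big)+\epsilon+\frac xN .$$

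Put $c_f=\|f\|+4$. Using (16) and $\nu\le N^2$, we obtain for all $x>0$

$$\mathbb P\Big(\frac{\xi_{k,\ell}}{b_0}>\frac3{\sqrt N}+2\epsilon+\frac{c_fx}{\nu^{1/4}\sqrt N}\Big)\le e^{-x}. \tag{17}$$

• *Study of the threshold.* Let $\eta=\|H(T;\tau)\|_F^2$. Choose $y\ge0$ with $\mathbb P(\eta>y)\le N^{-1/2}\le\mathbb P(\eta\ge y)$, and put $\mu=\mathbb E(\eta\wedge y)$. Then $\mu\ge yN^{-1/2}$. By (4) and (5),

$$\epsilon\le2N^{-1/2}+m\sqrt{D\mu}.$$

Let $\Omega=\{\widehat\rho(\tau)\ge\mu/2\}$. If $y>0$, Chernoff's lower tail bound for the variables $(\eta_j\wedge y)/y$ gives

$$\mathbb P(\Omega^c)\le e^{-N\mu/(8y)}\le e^{-\sqrt N/8}.$$

If $y=0$, then $\Omega^c$ is empty.

On $\Omega$ we have $3N^{-1/2}+2\epsilon\le7N^{-1/2}+3m\sqrt{D\widehat\rho(\tau)}$. Since $7(e^{\ell/2}-1)\ge e^{\ell/2}$, it follows that on $\Omega$

$$\widehat t_{k,\ell}/b_0\ge3N^{-1/2}+2\epsilon+e^{\ell/2}N^{-1/2}.$$

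Integrating (17) gives

$$\mathbb E\big[(\xi_{k,\ell}-\widehat t_{k,\ell})_+^2\mathbf 1_\Omega\big]\le\frac{2c_f^2}Ne^\ell\sqrt\nu\,\exp\Big(-\frac{e^{\ell/2}\nu^{1/4}}{c_f}\Big)\le\frac{48c_f^6}{Ne^\ell\sqrt\nu}.$$

This bound is summable over $(k,\ell)$. On $\Omega^c$ we use $\xi_{k,\ell}^2\le4b_0^2\le4eN^3$, and the fact that there are $O((\log N)^{d+1})$ pairs. Altogether,

$$\sum_{k,\ell}\mathbb E(\xi_{k,\ell}-\widehat t_{k,\ell})_+^2\le C_dc_f^6/N. \tag{18}$$

• *Conclusion.* Let $\Pi$ be the projection onto the centered ball of radius $t$ in a Hilbert space. Thresholding maps $\theta+\zeta$ to $\theta+\zeta-\Pi(\theta+\zeta)$. Its error as an estimate of $\theta$ is

$$(\zeta-\Pi\zeta)+(\Pi\zeta-\Pi(\theta+\zeta)),$$

whose norm is at most $(\|\zeta\|-t)_++\min(\|\theta\|,2t)$. Applying this on each block and using (18), we get

$$\mathbb E\|\widehat f-f\|^2\le2\sum_{\nu_k\le N^2}\min\Big(\|f^*\|_{B_k}^2,\,4\min_\ell\mathbb E\widehat t_{k,\ell}^{\,2}\Big)+\sum_{\nu_k>N^2}\|f^*\|_{B_k}^2+\frac{2C_dc_f^6}N .$$

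Fix $h$ and $\tau$. The blocks that do not meet $\prod_i[-1/h_i,1/h_i]$ contribute at most $2\|f-f_h\|^2$. The other blocks satisfy $2^{k_i}\le2/h_i$ for all $i$. For them $m_k^2\le4d/h_*^2$, and the sum of the $\nu_k$ is at most $4^d/\prod_ih_i$.

For such a block with $\nu_k\le N^2$, take $\ell=\lceil m_k^2/\tau\rceil$, so that $m_k^2/\ell\le\tau$. Its contribution is at most

$$Ce^{2\ell}\nu_k\big(N^{-1}+m_k^2D\rho_T(\tau)\big).$$

This follows from the definition of $\widehat t_{k,\ell}$ if $\ell\le\lceil\log N\rceil$, and from $\|f^*\|_{B_k}^2\le\nu_k$ otherwise. Summing over $k$ gives the second term of (9).

Finally, suppose that one of these blocks has $\nu_k>N^2$. Then $N\le2^d/(N\prod_ih_i)$. All such blocks together contribute at most $\|f\|^2\le N+\|f\|^4/N$, which is again covered by (9). $\square$

### 6.5. Proof of the upper bound in Theorem 5, and of Corollary 6

It suffices to treat $\mathcal B(\beta,R)$. Its densities satisfy $\|f\|^2\le1+R^2$, so $C_2$ is uniform on the class. Let $1\le z\le T_N$, and let $\tau$ satisfy

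$$Dz\rho_T(\tau)\le C/N. \tag{19}$$

Then (9) and (10) give

$$\mathbb E\|\widehat f-f\|^2\le Cz^{-\beta_*}\big(1+(z/T_N)^pe^{8dz/\tau}\big). \tag{20}$$

For Theorem 5, condition (4) holds with $D=N$ once $N$ is large. Take $\tau=c_1T$. Since $Dz\le N^3$, Proposition 2(iii) gives (19) if $C_0$ is large enough.

If $T\ge T_N$, choose $z=T_N$. Otherwise put $x=T_N/T$, and choose $z=T(1+\delta\log x)\le T_N$ with $\delta=\min(1,pc_1/(16d))$. Then

$$(z/T_N)^pe^{8dz/\tau}\le C(1+\log x)^px^{-p/2}\le C .$$

In both cases (20) is of order $r_{N,T}$.

For Corollary 6, take $z=\tau=T_N$ and use Proposition 2(ii). In case (i), $Dz\rho_T(\tau)\le C(T_N/T)^{1+q/2}\le C/N$. In case (ii), $Dz\rho_T(\tau)\le CN^{3-\varepsilon q/2}$, and we take $q=8/\varepsilon$. Thus (19) holds in both cases. $\square$

### 6.6. Proof of the upper bound in Theorem 7

We modify the weight so that almost no information is lost. Fix $\varepsilon\in(0,1/4)$, take $\widetilde A=0$, and put

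$$L_1=\frac{V(0,\varepsilon T)}{\varepsilon T},\qquad L_2=\frac{V(\varepsilon T,(1-\varepsilon)T)}{(1-2\varepsilon)T}.$$

Define $w$ in three stages.

* On $[0,\varepsilon T]$, let $w=0$.
* On $(\varepsilon T,(1-\varepsilon)T]$, let $w=L_1^{-1}g(X)/((1-2\varepsilon)T)$, or $w=0$ if $L_1$ is singular.
* On $((1-\varepsilon)T,T]$, use the feedback (6) with $a=1/T$.

Given $\phi=\varphi\in\Phi_0$, let $\Omega$ be the event on which

$$\|L_1-L(\varphi)\|_F\le\delta,\qquad\|L_2-L(\varphi)\|_F\le\delta,\qquad\Lambda((1-\varepsilon)T,T)>c_0\varepsilon T .$$

By Lemma 9 and stationarity, $P_\varphi(\Omega^c)\le Ce^{-cT}$.

Choose $\delta\le\varepsilon$ so small that, on $\Omega$, we have $L_1\ge L(\varphi)/2$ and $\|I_d-L_1^{-1}L_2\|_F\le c_0\varepsilon/8$. The last matrix is $H((1-\varepsilon)T)$. On $\Omega$, Proposition 1 gives $\|H(T)\|_F\le Ce^{-c_0\varepsilon T/8}$. On the same event,

$$TS\le(1-2\varepsilon)^{-1}L_1^{-1}L_2L_1^{-1}+\varepsilon I_d\le L(\varphi)^{-1}+C_3\varepsilon I_d,$$

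where $C_3$ does not depend on $\varepsilon$.

Set

$$v_\varepsilon=v+(dC_3+1)\varepsilon,\qquad x=T_N/T,\qquad z=(1-\varepsilon)pT(\log x)/v_\varepsilon .$$

Then $z\to\infty$, so the vertices of $Q(z)/\sqrt z$ tend to the points of $\mathcal E$. A nonnegative quadratic form attains its maximum over a box at a vertex. Hence, for $N$ large, $\max_{u\in Q(z)}{}^tuSu<v_\varepsilon z/T$ on $\Omega$.

We now set $w$ to zero from the first time $t$ at which $\max_{u\in Q(z)}\int_0^t(u\cdot w)^2ds$ reaches $v_\varepsilon z/T$. This changes nothing on $\Omega$. On every path it ensures that $e^{{}^tuSu}\le x^{(1-\varepsilon)p}$ for $u\in Q(z)$.

Form the average (8) with this weight. Let $\widetilde f$ be the function whose Fourier transform is this average restricted to $Q(z)$. On $Q(z)$ we have $\mathbb E\min(2,|u||\Delta|)\le C\sqrt ze^{-cT}$. By (10) and (11),

$$\mathbb E\|\widetilde f-f\|^2\le z^{-\beta_*}\Big(R^2+(z/T_N)^px^{(1-\varepsilon)p}(1+CNze^{-cT})\Big).$$

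Here $Nze^{-cT}\to0$, because $z\le CN^2$ and $T/\log N\to\infty$. Also $(z/T_N)^px^{(1-\varepsilon)p}\le C(\log x)^px^{-\varepsilon p}\to0$. The maximal risk is thus at most $(R^2+o(1))z^{-\beta_*}$. Since $p\log x=\log(N/T^p)$, letting $\varepsilon\to0$ proves the bound. $\square$

### 6.7. Proof of the lower bounds in Theorems 5 and 7

One construction serves for both theorems. Fix $\varphi_0\in\Phi_0$, $\mathbf u\in\mathcal E$ and $\varepsilon\in(0,1/2)$. Let $\Sigma$ and $O$ be given by Lemma 10, and let $\gamma$ be the density of $\mathcal N(0,\Sigma)$.

By admissibility, there is a smooth density $f_0$, compactly supported in $\Phi_0$, in the class of some radius $R'<R$. We mix it with a small multiple of a smooth density positive at $\varphi_0$, increase $R'$ slightly, and shrink $O$. We may then assume that $f_0\ge2a_0>0$ on $O$. Let $O'$ be the ball concentric with $O$ and of half its radius. Let $O''$ be a closed cube in the interior of $O'$.

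Below, $A_1\ge1$ is a large constant. The parameter $z$ is such that $1/z$ and $\sqrt z/T$ are small enough, depending on $A_1$. In particular $T$ is large. We write $h_i=h_i(z)$.

• *The perturbation.* Put

$$\omega=\sqrt z\,\mathbf u,\qquad\kappa={}^t\omega\Sigma\omega,\qquad n=\lceil\kappa\rceil,\qquad\delta_i=A_1\max(h_i,\sqrt z/T).$$

Let $\mu$ be the law of $(6/\varepsilon)\bar U_n\Sigma\omega$, where $\bar U_n$ is the mean of $n$ independent uniform variables on $[-1,1]$. For $A_1$ large, $\mu$ is supported in $\prod_i[-\delta_i,\delta_i]$. Its Fourier transform is $\mu^*(u)=(\sin y/y)^n$, with $y=6\,{}^tu\Sigma\omega/(\varepsilon n)$. We claim that

$$|\mu^*(u)|^2\,|\gamma^*(u\pm\omega)|^2\le e^{1-(1-2\varepsilon)\kappa}\qquad\text{for all }u. \tag{21}$$

This is trivial if $\kappa<1$. Let $\kappa\ge1$, so that $n\le2\kappa$. If $|{}^tu\Sigma\omega|\ge\varepsilon\kappa$, then $|y|\ge3$ and $|\mu^*(u)|\le3^{-n}\le e^{-\kappa}$. Otherwise ${}^t(u\pm\omega)\Sigma(u\pm\omega)\ge(1-2\varepsilon)\kappa$. This proves (21).

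Take a smooth even function $\psi$ with values in $[0,1]$, equal to 1 on $[-2,2]^d$ and to 0 outside $[-3,3]^d$. Let $\Xi$ be the convolution of $x\mapsto\psi(x_1/\delta_1,\dots,x_d/\delta_d)$ with $\mu$, and define

$$\eta(x)=\Xi(x)\sin(\omega\cdot x).$$

The function $\Xi$ is even, equals 1 on $\prod_i[-\delta_i,\delta_i]$ and vanishes outside $\prod_i[-4\delta_i,4\delta_i]$. It satisfies $|\partial_i^s\Xi|\le C_s\delta_i^{-s}$ for every integer $s\ge0$. Moreover $|\omega_i|\delta_i\ge1$ when $\beta_i=\beta_*$. These facts and (21) give

$$\int\eta=0,\qquad\|\eta\|^2\ge\tfrac12\prod_i\delta_i,\qquad\|\eta\star\gamma\|^2\le Ce^{-(1-2\varepsilon)\kappa}\prod_i\delta_i. \tag{22}$$

Place $M\ge c/\prod_i\delta_i$ translates $\eta_k=\eta(\cdot-x_k)$ in $O''$, with disjoint supports. For $\theta\in\{-1,1\}^M$ and a constant $\varrho>0$, set

$$F_\theta=\sum_{k=1}^M\theta_k\eta_k,\qquad f_\theta=f_0+\varrho z^{-\beta_*/2}\frac{F_\theta}{\|F_\theta\|}.$$

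The norm $\|F_\theta\|$ does not depend on $\theta$, and is bounded below by a positive constant independent of $A_1$. For $z$ large, $f_\theta$ is a density vanishing outside $\Phi_0$, and $f_\theta\ge a_0$ on $O$.

• *Membership of $\mathcal N(\beta,R)$.* Since $|\omega_i|\le1/h_i$ and $\delta_i\ge h_i$, we have $\|\partial_i^sF_\theta\|\le C_sh_i^{-s}$. Hence

$$\|\partial_i^{n_i}F_\theta(\cdot+y\mathbf e_i)-\partial_i^{n_i}F_\theta\|\le Ch_i^{-n_i}\min(1,|y|/h_i)\le Ch_i^{-\beta_i}|y|^{\beta_i-n_i}.$$

As $z^{-\beta_*/2}=h_i^{\beta_i}$, we get $f_\theta\in\mathcal N(\beta,R)$ if $\varrho$ is a small enough constant.

• *Membership of $\mathcal B(\beta,R)$.* For this class we take $\varrho=(1-\varepsilon)(1+\varepsilon)^{-\beta_*/2}R$. Write

$$F_\theta(x)=\operatorname{Im}\big(e^{i\omega\cdot x}\Xi_\theta(x)\big),\qquad\Xi_\theta=\sum_k\theta_ke^{-i\omega\cdot x_k}\Xi(\cdot-x_k).$$

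We have $\|\partial_i^s\Xi_\theta\|\le C_s(A_1h_i)^{-s}$.

Let $z'\ge(1+\varepsilon)z$. If $u\notin Q(z')$, then $|u_i\pm\omega_i|\ge c_\varepsilon/h_i(z')$ for some $i$. For an integer $s\ge\max_i\beta_i$, Plancherel's formula gives

$$\|F_\theta^*\|_{Q(z')^c}\le C\sum_i\Big(\frac{h_i(z')}{A_1h_i(z)}\Big)^s\le\frac C{A_1}\Big(\frac z{z'}\Big)^{\beta_*/2},$$

where $C$ does not depend on $A_1$. We fix $A_1$ so that $C/A_1\le\|F_\theta\|$. For $z'<(1+\varepsilon)z$, we bound the tail by $\|F_\theta\|$. Thus, for all $z'\ge1$,

$$z'^{\,\beta_*/2}\|(f_\theta-f_0)^*\|_{Q(z')^c}\le R\min\{1-\varepsilon,(z'/z)^{\beta_*/2}\}.$$

The corresponding quantity for $f_0$ is at most $R'$ for all $z'$. Since $f_0$ is smooth, it is also at most $\varepsilon R$ for $z'$ larger than some $z_0$. Treating $z'\le z_0$ and $z'>z_0$ separately, we see that $f_\theta\in\mathcal B(\beta,R)$ for $z$ large.

• *Distance between neighbouring hypotheses.* Consider an auxiliary observation which tells whether $\phi\in O$. If $\phi\notin O$, it reveals $\phi$. If $\phi\in O$, it reveals a draw from $\mathcal N(\phi,\Sigma)$. By Lemma 10, a path can be generated from this observation with total variation error at most $Ce^{-cT}$.

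Only the second part of the law of the observation depends on $\theta$. Its density is $q_\theta=(f_\theta\mathbf 1_O)\star\gamma$. Let $\theta$ and $\theta'$ differ in one coordinate. Then:

* $q_\theta\ge a_0/2$ on $O'$;
* $|q_\theta-q_{\theta'}|\le Cq_\theta$ everywhere;
* $\int_{(O')^c}|q_\theta-q_{\theta'}|\le Ce^{-cT}$, by the Gaussian tail bound, since $f_\theta-f_{\theta'}$ is supported in $O''$.

With (22), the $\chi^2$-divergence between the two auxiliary laws satisfies

$$\chi^2=\int\frac{(q_\theta-q_{\theta'})^2}{q_\theta}\le Cz^{-\beta_*}e^{-(1-2\varepsilon)\kappa}\prod_i\delta_i+Ce^{-cT}.$$

Now $\delta_i\le A_1(1+z/T)h_i$. Put $v_0=(1-2\varepsilon)(1-\varepsilon)\,{}^t\mathbf uL(\varphi_0)^{-1}\mathbf u$. By (10), $N\chi^2\le C\mathcal D$, where

$$\mathcal D=(T_N/z)^p(1+z/T)^de^{-v_0z/T}+Ne^{-cT}.$$

We apply Pinsker's inequality and add the errors of Lemma 10. The laws $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ of the $N$ paths are then at total variation distance at most $C\sqrt{\mathcal D}$.

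We conclude by Assouad's argument (see Tsybakov, 2009). For any real statistic $\widehat\theta$,

$$\tfrac12\big(\mathbb E_\theta(\widehat\theta-1)^2+\mathbb E_{\theta'}(\widehat\theta+1)^2\big)\ge\int\min(d\mathbb P_\theta,d\mathbb P_{\theta'})\ge1-C\sqrt{\mathcal D}.$$

Project $\widetilde f-f_0$ on the orthogonal functions $\eta_k$, and average the risk over $\theta$. This gives

$$\mathcal R_{N,T}(\mathcal C)\ge\varrho^2z^{-\beta_*}(1-C\sqrt{\mathcal D}). \tag{23}$$

• *End of the proof of Theorem 5.* Take $z=A_2T_N$ if $T\ge T_N$, and $z=A_2T\log(eT_N/T)$ otherwise. We have $(1+y)^de^{-v_0y}\le Ce^{-v_0y/2}$ for $y\ge0$. In both cases, for $A_2\ge2p/v_0$, it follows that

$$\mathcal D\le CA_2^{-p}+Ne^{-cT},$$

with $C$ independent of $A_2$. For $N\ge3$ we also have $z/T^2\le A_2\max(1/T_N,3/C_0)$.

Choose first $A_2$, then $C_0$ and $N_0$, large enough. The conditions on $z$ then hold, and $C\sqrt{\mathcal D}\le1/2$. So (23) is at least $c\,r_{N,T}$.

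• *End of the proof of Theorem 7.* Put $x=T_N/T\to\infty$ and $z=(1+\varepsilon)pT(\log x)/v_0$. Then $z\to\infty$ and $\sqrt z/T\to0$. Moreover,

$$\mathcal D\le C(\log x)^dx^{-\varepsilon p}+Ne^{-cT}\to0 .$$

By (23),

$$\liminf\big(T\log(N/T^p)\big)^{\beta_*}\mathcal R_{N,T}(\mathcal B(\beta,R))\ge(1-\varepsilon)^2(1+\varepsilon)^{-2\beta_*}R^2v_0^{\beta_*}.$$

Let $\varepsilon\to0$, and take the supremum over $\varphi_0$ and $\mathbf u$. $\square$

## Appendix

**A.1. Inclusion of the classes.** Let $f\in\mathcal N(\beta,R)$ and $m>0$. By Plancherel's formula,

$$(2\pi)^{-d}\int|u_i|^{2n_i}|e^{iu_iy}-1|^2|f^*(u)|^2du\le R^2|y|^{2(\beta_i-n_i)}.$$

For $|u_i|\ge m$, the mean of $|e^{iu_iy}-1|^2$ over $y\in[0,2/m]$ is at least 1. Hence $\|f^*\|^2_{\{|u_i|>m\}}\le4R^2m^{-2\beta_i}$. Take $m=1/h_i(z)$ and sum over $i$ to get $f\in\mathcal B(\beta,2\sqrt dR)$.

**A.2. Details on the examples.**

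*Condition (A5) for the O-U model.* Here $|g|^2=(1+x^2)/\sigma^2$. The function $\Theta(x)=e^{\varepsilon x^2}$ satisfies

$$\frac{\mathcal L_\varphi\Theta}\Theta=-2\varepsilon(\varphi_2-\varepsilon\sigma^2)x^2+2\varepsilon\varphi_1x+\varepsilon\sigma^2 .$$

*Condition (A5) for the C-I-R model.* Here $|g|^2=(x+1/x)/\sigma^2$. The function $\Theta(x)=x^{-\varepsilon}e^{\varepsilon x}$ satisfies

$$\frac{\mathcal L_\varphi\Theta}\Theta=-\varepsilon\Big(\varphi_2-\frac{\varepsilon\sigma^2}2\Big)x-\varepsilon\Big(\varphi_1-\frac{(1+\varepsilon)\sigma^2}2\Big)\frac1x+\varepsilon(\varphi_1+\varphi_2)-\varepsilon^2\sigma^2 .$$

In both cases, for $\varepsilon$ small, the ratio is at most $-\alpha(1+|g|^2)$ outside a compact interval, uniformly on $\Phi_0$. This proves (A5).

*Negative moments for the O-U model.* Let $X_*=\sup_{[0,1]}|X|$ and $\mathsf v=\int_0^1X^2-(\int_0^1X)^2$. The matrix $\int_0^1b\,{}^tb(X(t))dt$ has determinant $\mathsf v$ and trace at most $1+X_*^2$. Therefore

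$$\lambda(0)\ge\frac{\mathsf v}{(1+\sigma^2+X_*^2)^2}.$$

Under the moment assumptions of Section 3.3, $X(0)$ has moments of all orders. By (1) and stationarity, so has $X_*$.

Let $\psi_1,\dots,\psi_n$ be orthonormal in $L^2[0,1]$ and orthogonal to the constants. Bessel's inequality gives $\mathsf v\ge\sum_i(\int_0^1X\psi_i)^2$. Given $\phi=\varphi$, the process $X$ is stationary Gaussian, with spectral density

$$\frac{\sigma^2}{2\pi(\varphi_2^2+\omega^2)}\ge\frac1{1+\varphi_2^2}\,\frac{\sigma^2}{2\pi(1+\omega^2)}.$$

So the vector $(\int_0^1X\psi_i)_{i\le n}$ is centered Gaussian, with covariance at least $c_n(1+\varphi_2^2)^{-1}I_n$. For $n>4q$, it follows that $E_\varphi\mathsf v^{-2q}\le C(1+\varphi_2^2)^{2q}$. The Cauchy-Schwarz inequality then gives $\mathbb E\lambda(0)^{-q}<\infty$.
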